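# Learning in Bayesian Games with Binary Actions and Many Players

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the kernel rule for adjusting cutoffs proposed by Beggs (2005). The games are smooth and supermodular, with binary actions, dominance regions, irreducible interaction and any number of players. Suppose that conditional second moments of payoffs satisfy a bound, the kernel has bounded support, and the steps and vanishing bandwidths meet summability conditions. Then almost surely every limit point of play is an equilibrium which is not linearly unstable, and each asymptotically stable equilibrium is the limit with positive probability. With steps $1/n$ and bandwidths $n^{-\gamma}$, $0<\gamma<1$, play converges even if equilibria are not isolated. Other kernels are covered under extra regularity. The moment bound cannot be weakened to finite variance: play may then converge to a saddle with two players and cycle for ever with seven.

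**Keywords:** Bayesian games, learning, supermodularity, passive stochastic approximation

**JEL Nos:** C72, D83

## 1. Introduction

Many models of coordination under private information have equilibria in which each player acts when his signal passes a cutoff. Such models often have many players and several equilibria. This paper asks whether players who adjust their cutoffs in the light of experience reach an equilibrium and, if so, which one.

The rule studied is that of Beggs (2005, 2009), which builds on Härdle and Nixdorf (1987). A player moves his cutoff in the direction indicated by his latest payoff, giving the observation more weight if his signal was near the cutoff. Theorem 1 of Beggs (2005) shows that in supermodular games with two players every limit point is an equilibrium. With more players his result for supermodular games needs a unique equilibrium. He leaves open whether uniqueness is necessary (his Section 6.1) and whether linearly unstable equilibria are avoided (his Section 5.1).

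Both questions are answered here. Under his assumptions as they stand, the hoped-for extensions are false (Theorem 3). They become true, for any number of players, given a bound on conditional second moments, vanishing bandwidths and a regularity condition which any kernel of bounded support meets (Theorem 1). For the usual power-law sequences play then converges to a single equilibrium, isolated or not, and the range of bandwidth exponents widens from $(0,1/2)$ to $(0,1)$. If no equilibrium is on the borderline of stability, the possible limits are exactly the stable ones (Theorem 2).

The closest general result is due to Benaïm and Faure (2012). Building on Hirsch (1999) and Benaïm (2000), they show that stochastic approximation with a cooperative irreducible mean field, steps $1/n$ and non-degenerate martingale noise approaches the equilibria which are not linearly unstable. Their underlying criterion (Hypothesis 3.8) asks that the rescaled deviation from the mean flow can fall in any open set.

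The obstacle here is that kernel weighting is biased. With steps $1/n$ and bandwidths $n^{-\gamma}$, the noise has order $n^{-(1-\gamma)/2}$. The bias typically has order $n^{-2\gamma}$ even for very smooth payoffs, and so swamps the noise when $\gamma<1/5$. The non-convergence theorems of Pemantle (1990) and Raimond and Tarrès (2023) also need any bias to be negligible. Barakat et al. (2021) allow a time-dependent drift near a single unstable equilibrium, but with many players cycles and more complicated sets must be excluded too. Beggs (2015) develops the learning model for finitely many actions, a direction not pursued here.

The proof below never compares bias with noise. It compares two copies of the biased process, and uses the order structure to show that they cannot both stay near an unstable set.

Section 2 gives examples. Sections 3 and 4 set out the model and the rule. Section 5 states the convergence results, Section 6 gives the counterexamples and Section 7 concludes. Proofs are in the Appendix.

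## 2. Two Examples

The following are many-player versions of the examples in Beggs (2005).

**Example 1** *(A Public Goods Game)*

A project worth 1 to each of $m$ players goes ahead only if all contribute (action 0). Contributing costs player $i$ the privately known amount $t_i$. Costs are independent and Normal with mean $1/2$. Equilibrium cutoffs solve $k_i=\prod_{j\ne i}P(t_j\le k_j)$. If the variance is small there are at least three symmetric solutions, so a result which assumes uniqueness does not apply.

**Example 2** *(A Global Game on a Network)*

The gain from action 1 is $t_0-1+\sum_{j\neq i}w_{ij}a_j$, where $a_j$ is the action of player $j$. The weights $w_{ij}\geq 0$ describe a strongly connected network. The state $t_0$ is Normal and each player sees it with independent Normal error. There may be several equilibria when the prior is tight (see Morris and Shin (2003)).

Both examples satisfy the assumptions of the next section, and in both the functions $H_i$ defined there have bounded first derivatives.

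## 3. The Model

There are $m\ge2$ players, each with actions 0 and 1. Nature draws a state $t_0$ and types $t=(t_1,\dots,t_m)\in\mathbb R^m$. The realised gain to player $i$ from action 1 over action 0 is $\Delta y_i(a_{-i},t_0,t)$. Its expectation given $t$ is $\Delta\pi_i(a_{-i},t)$.

**Assumption 1** *Types have a continuous, strictly positive density $f$ on $\mathbb R^m$, with marginals $f_i$.*

**Assumption 2** *$\Delta\pi_i$ is finite and non-decreasing in $a_{-i}$ and $t$. The distribution of $t_{-i}$ given $t_i$ is non-decreasing in $t_i$ in the sense of first-order stochastic dominance.*

**Assumption 3** *There is $\bar t$ such that, for all $i$ and $a_{-i}$, $E(\Delta\pi_i(a_{-i},t)\mid t_i)$ is negative if $t_i<-\bar t$ and positive if $t_i>\bar t$.*

A player with cutoff $k_j$ plays $a_j=\mathbb I(t_j>k_j)$, where $\mathbb I$ denotes an indicator. With actions determined in this way, put

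$$H_i(k)=\int \Delta\pi_i(a_{-i},k_i,t_{-i})\,f(k_i,t_{-i})\,dt_{-i}. \tag{1}$$

**Assumption 4** *Each $H_i$ is bounded and continuously differentiable, and $\partial H_i/\partial k_i$ is bounded. The Jacobian $DH(k)$ is irreducible at every $k$.*

By Assumption 2, $\partial H_i/\partial k_j\le0$ for $j\ne i$. Beggs works with strict inequality for all pairs (his equation (12)). Irreducibility needs only a chain of strict influences from any player to any other.

Assumption 2 also makes $H_i/f_i$ non-decreasing in $k_i$. The cutoffs $k$ therefore form an equilibrium if and only if $H(k)=0$. Throughout, 'equilibrium' means equilibrium in cutoff strategies.

**Assumption 5** *For all $i$ and $a_{-i}$, $f_i(t_i)\,E\big(1+\Delta y_i(a_{-i},t_0,t)^2\mid t_i\big)$ is bounded in $t_i$.*

This strengthens Beggs's requirement that $\Delta y_i$ have a finite second moment. It holds, for instance, if payoffs and marginal densities are bounded, or if $(t_0,t)$ is Normal and payoffs grow at most polynomially.

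## 4. The Learning Rule

The game is played at stages $n=1,2,\dots$ with independent draws. Initial cutoffs are arbitrary. Player $i$ sees his type $t_i(n)$, acts according to his cutoff $k_i(n)$, observes his realised gain $\Delta y_i(n)$ and sets

$$k_i(n+1)=k_i(n)-\frac{\alpha_n}{h_n}K\!\left(\frac{t_i(n)-k_i(n)}{h_n}\right)\Delta y_i(n). \tag{2}$$

The steps $\alpha_n$ and bandwidths $h_n$ are positive and deterministic.

**Assumption 6** *$K$ is bounded, $\int K(u)\,du=1$ and $\int|uK(u)|\,du<\infty$.*

**Assumption 7** *$h_n\to0$, $\sum\alpha_n=\infty$, $\sum\alpha_nh_n<\infty$ and $\sum\alpha_n^2/h_n<\infty$.*

The kernel need not be symmetric, continuous or non-negative. The last condition in Assumption 7 replaces Beggs's stronger condition $\sum\alpha_n^2/h_n^2<\infty$.

**Assumption 8** *Either (i) $K$ has bounded support, or (ii) $\alpha_n/h_n$ is non-increasing and all first derivatives of $H$ are bounded.*

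In case (i) the sequences may be as irregular as Assumption 7 allows. Case (ii) accommodates kernels such as the Normal density.

The differential equation associated with (2) is

$$\dot k=F(k),\qquad F=-H. \tag{3}$$

Let $\lambda(k)$ be the largest real part of an eigenvalue of $DF(k)$. An equilibrium is *linearly unstable* if $\lambda(k)>0$ and *weakly stable* otherwise.

## 5. Convergence Results

### 5.1 Convergence to Equilibrium

**Theorem 1** *Let $m\ge2$ and let Assumptions 1–8 hold.*

*(a) Almost surely $k(n)$ is bounded and its limit points form a connected set of weakly stable equilibria. In particular, if equilibria are isolated, it converges to a weakly stable one.*

*(b) If $\alpha_n/h_n$ is non-increasing and $\sum\alpha_n^{3/2}h_n^{-1/2}<\infty$, then almost surely $k(n)$ converges to a weakly stable equilibrium, whether or not equilibria are isolated.*

The summability in (b) is already implied by Beggs's conditions, since $2\alpha_n^{3/2}h_n^{-1/2}\le\alpha_nh_n+\alpha_n^2/h_n^2$.

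**Corollary** *Let Assumptions 1–6 hold, and let either the support of $K$ or the first derivatives of $H$ be bounded. If $\alpha_n=1/n$ and $h_n=n^{-\gamma}$ with $0<\gamma<1$, play converges almost surely to a weakly stable equilibrium.*

The intuition is as follows. Any limit set other than those in (a) contains no two strictly ordered points, and the dynamics near it magnify any common shift in the cutoffs. Smoothing may displace the set by much more than the noise, but it preserves this magnification. The states from which play is likely to stay near the set therefore form a layer whose thickness is of the order of the future noise. A modest change in the distribution of types can move all cutoffs up, or all down, by more than this thickness. Wherever the layer lies, one of the two moves misses it.

### 5.2 Equilibrium Selection

**Theorem 2** *Under Assumptions 1–8, from any initial cutoffs, play converges with positive probability to each equilibrium which is asymptotically stable under (3).*

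Suppose $\lambda\ne0$ at every equilibrium. Weakly stable equilibria are then asymptotically stable, and so isolated. Theorems 1 and 2 show that play converges and that the support of its limit is exactly the set of equilibria with $\lambda<0$.

## 6. Limits to Extension

Assumption 5 might appear to be a technical convenience, but Theorem 1 fails without it.

**Theorem 3** *Let $K$ be the uniform density on $[-1,1]$, $\alpha_n=1/(n+N)$ and $h_n=(n+N)^{-1/3}$. There are games with $m=2$ and $m=7$ which satisfy all the assumptions above except Assumption 5, and also Assumptions 2–12 of Beggs (2005), with the following property. For each $\varepsilon>0$ and all large $N$, from a non-empty open set of initial cutoffs and with probability at least $1-\varepsilon$:*

*(a) if $m=2$, play converges to a linearly unstable equilibrium;*

*(b) if $m=7$, the limit points of play form a circle which contains no equilibrium.*

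In these games payoffs contain shocks with mean zero and finite variance, in which a moderate usual outcome is offset by a rare large one. On most paths the large outcome never affects a cutoff. Players then learn as if they were in a different game, which is not supermodular.

## 7. Conclusion

Under Assumptions 1–8, cutoff learning leads to weakly stable equilibria whatever the number of players. Assumptions 5 and 8, and the explicit requirement that $h_n\to0$, are additions to the hypotheses of Beggs's two-player theorem. Theorem 3 shows that Assumption 5 cannot simply be dropped. Whether Assumption 8 can be dropped is not settled here, nor are games with more actions or bounded type spaces.

## Appendix

Write $|x|$ for the maximum norm and $\mathbf 1$ for the vector of ones. Vector inequalities are componentwise, and $x\ll y$ means that all are strict. Put $s_n=\alpha_n/h_n$ and $\tau_n=\sum_{l<n}\alpha_l$. Let $\mathcal F_n$ be the history before the draw at stage $n$. Positive constants $c,C$ may change from line to line but do not depend on the stage. 'Late' means beyond some deterministic stage. Cases (i) and (ii) are those of Assumption 8.

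### Proof of Theorem 1

Steps 1 and 2 reduce the possible limit sets to two kinds. Steps 3 and 4 exclude the second kind, and Step 5 completes the proof.

#### Step 1: Preliminary Properties

Let $\zeta_n(x)$ have components $-K((t_i(n)-x_i)/h_n)\Delta y_i(n)$, with actions determined by the cutoffs $x$. Then $E\zeta_n(x)=h_nF_n(x)$, where

$$F_{n,i}(x)=\int K(u)F_i(x_i+h_nu,x_{-i})\,du.$$

Thus

$$k(n+1)=k(n)+s_n\zeta_n(k(n))=k(n)+\alpha_nF_n(k(n))+\xi_n, \tag{4}$$

where the $\xi_n$ are martingale differences. Assumptions 4, 6 and 8 and dominated convergence give

$$|F_n-F|\le Ch_n,\qquad DF_n\to DF\ \text{ uniformly on compact sets}. \tag{5}$$

Bounding $\Delta y_i^2$ by its sum over action profiles, Assumption 5 gives, uniformly in $x$,

$$E\Big[\big|K\big((t_i-x_i)/h_n\big)\big|\,(1+\Delta y_i^2)\Big]\le Ch_n. \tag{6}$$

Hence $E|\zeta_n(x)|$ and $E|\zeta_n(x)|^2$ are at most $Ch_n$, and

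$$E(|\xi_n|^2\mid\mathcal F_n)\le Ch_ns_n^2=C\alpha_n^2/h_n.$$

In case (i), call a stage *idle* if every player's kernel weight is zero. As the $f_i$ are bounded, stage $n$ is idle with conditional probability at least $1-Ch_n$.

By Assumption 7 and martingale convergence, $k(n+1)=k(n)+\alpha_nF(k(n))+e_n$, where $\sum e_n$ converges almost surely. Now $F$ is bounded, and $F_i(x)\le0$ when $x_i>\bar t$ by Assumptions 2 and 3. Summing from the last stage at which $k_i\le\bar t$, or from stage 1 if there is none, gives

$$k_i(n)\le\max\{\bar t,k_i(1)\}+C\sup_l\alpha_l+\sup_{l\le l'}\Big|\sum_{j=l}^{l'}e_j\Big|.$$

A similar bound holds below, so $k(n)$ is almost surely bounded.

Let $\Phi$ be the flow of (3). Gronwall's inequality gives

$$|k(n')-\Phi_{\tau_{n'}-\tau_n}(k(n))|\le C\Big(\max_{n\le l<n'}\Big|\sum_{j=n}^{l}\xi_j\Big|+\sum_{l=n}^{n'-1}(\alpha_lh_l+\alpha_l^2)\Big), \tag{7}$$

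where $C$ depends on bounds for $\tau_{n'}-\tau_n$ and for the path between these stages.

Two published results are used.

First, consider a bounded sequence of the form just obtained, with $F$ bounded and $C^1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum e_n$ convergent. Its limit set $L$ is compact, connected, invariant and *attractor-free* (Benaïm (1999), Propositions 4.1 and 5.3 and Theorem 5.7). The last term means that no non-empty compact invariant proper subset of $L$ uniformly attracts a neighbourhood of itself in $L$. By Lemma 5.2 there, it implies that

$$O\text{ open in }L\ \text{ and }\ \Phi_T(\bar O)\subset O\text{ for some }T>0\quad\Longrightarrow\quad O=\emptyset\ \text{ or }\ O=L. \tag{8}$$

Secondly, since $DF$ is everywhere irreducible with non-negative off-diagonal entries, all entries of $D\Phi_\tau(x)$ are positive for $\tau>0$ (Smith (1995), Theorem 4.1.1). The forward flow therefore preserves $\le$ and $\ll$. Since $F(\Phi_\tau x)=D\Phi_\tau(x)F(x)$, the forward orbit of $x$ is strictly increasing if $F(x)\gg0$ and strictly decreasing if $F(x)\ll0$.

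By the Perron–Frobenius theorem, $\lambda(x)$ is a simple eigenvalue of $DF(x)$ with positive left and right eigenvectors, and no other eigenvalue has a positive eigenvector.

#### Step 2: Possible Limit Sets

The next lemma is a version of results of Hirsch (1999) and Benaïm (2000). A direct proof is given in the form needed.

**Lemma 1** *Let $L$ be non-empty, compact, connected, invariant and attractor-free. One of the following holds.*

*(a) $L$ consists of weakly stable equilibria. Unless it is a single point, it contains a point $\psi(r^*)$, where $\psi$ is a $C^1$ curve of equilibria defined on an open interval about $r^*$ and $\psi'\gg0$.*

*(b) No $x,y\in L$ satisfy $x\ll y$, and there is an integer $T\ge1$ with $D\Phi_T(x)\mathbf 1\ge5\cdot\mathbf 1$ on $L$.*

*Proof.* We use the classical contraction property of positive matrices. Let $\Pi=P_q\cdots P_1$, where all entries of the $P_l$ lie in $[\underline e,\bar e]$ and $0<\underline e<\bar e$. Put $\kappa=1-(\underline e/\bar e)^2$. The components of $P_l\cdots P_1\mathbf 1$ are within a factor $\bar e/\underline e$ of each other. So each ratio $(P_l\cdots P_1z)_i/(P_l\cdots P_1\mathbf 1)_i$ is an average of the ratios for $l-1$, with all weights at least $(1-\kappa)/m$. The range of the ratios thus shrinks by the factor $\kappa$ at each step, and

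$$|\Pi z|\le2\kappa^q\,|\Pi\mathbf 1|\,|z|\qquad\text{unless }\Pi z\gg0\text{ or }\Pi z\ll0. \tag{9}$$

*Suppose first that $L$ contains no weakly stable equilibrium.* We claim that for $x\in L$ the sequence $D\Phi_q(x)\mathbf 1$, $q=1,2,\dots$, is unbounded.

Assume it is bounded. If $F(\Phi_qx)\gg0$ or $F(\Phi_qx)\ll0$ for some $q$, the orbit of $x$ is eventually monotone. Otherwise (9) gives $|F(\Phi_qx)|\le C\kappa^q$, so the orbit has finite length. Either way it converges to an equilibrium $p\in L$, and $\lambda(p)>0$. If $v\gg0$ is the corresponding eigenvector, then $D\Phi_1(\Phi_qx)v\ge e^{\lambda(p)/2}v$ for large $q$. This contradicts boundedness.

The components of $D\Phi_q(x)\mathbf 1$ are comparable, so each $x\in L$ has a $q$ with $D\Phi_q(x)\mathbf 1\gg2\cdot\mathbf 1$. By compactness $q$ can be taken below a fixed $\bar q$. The chain rule gives $D\Phi_T(x)\mathbf 1\ge c\,2^{T/\bar q}\mathbf 1$ on $L$, which yields the $T$ in (b).

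For small $r>0$, the relations $x\in L$ and $y\ge x+r\mathbf 1$ now imply $\Phi_Ty\ge\Phi_Tx+4r\mathbf 1$. So (8) applies to

$$O=\{x\in L:\max_{y\in L}\min_i(y_i-x_i)>r\}.$$

This set omits any point of $L$ with greatest first coordinate, so it is empty. Hence (b) holds.

*Suppose next that the compact set $L_0$ of weakly stable equilibria in $L$ is non-empty.* We show that each $p\in L_0$ has a neighbourhood in $L$ which is attracted uniformly to $L_0$. This is clear if $\lambda(p)<0$, so let $\lambda(p)=0$, with positive right and left eigenvectors $v$ and $v^*$.

The map $(x,\phi)\mapsto(F(x)-\phi v,\ v^*\cdot(x-p))$ has an invertible derivative at $(p,0)$. The inverse function theorem gives $C^1$ functions $\psi,\phi$ on an interval $[-\delta,\delta]$ with

$$\psi(0)=p,\qquad\psi'\gg0,\qquad F(\psi(r))=\phi(r)v.$$

If $r>0$ and $\phi(r)\ne0$, no $y\in L$ has $y\gg\psi(r)$. Indeed, if $\phi(r)>0$ then (8) applies to $\{y\in L:y\gg\psi(r)\}$, which omits $p$ and so is empty. If $\phi(r)<0$ it applies to $\{y\in L:y\ll\psi(r)\}$, which contains $p$ and so is $L$.

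Let $r_+$ be the supremum of the $r\in(0,\delta]$ for which some $y\in L$ has $y\gg\psi(r)$, with $r_+=0$ if there are none. Define $r_-\le0$ symmetrically. Then $\phi=0$ on $I=[r_-,r_+]$. The equilibria in $\psi(I)$ are weakly stable, because either $I=\{0\}$ or $DF(\psi)\psi'=0$ on $I$.

Take $y\in L$ near $p$, so that $\psi(-\delta)\le y\le\psi(\delta)$. The sets

$$\{r\in I:\Phi_\tau y\gg\psi(r)\text{ for some }\tau\ge0\},\qquad\{r\in I:\Phi_\tau y\ll\psi(r)\text{ for some }\tau\ge0\}$$

are disjoint and open in $I$. The first omits $r_+$: by definition if $r_+<\delta$, and because $y\le\psi(\delta)$ otherwise. Likewise the second omits $r_-$. As $I$ is connected, some $r\in I$ lies in neither. Since $\psi'\gg0$, this $r$ satisfies $|r|\le C|y-p|$.

Write $\Phi_qy-\psi(r)=P_q\cdots P_1(y-\psi(r))$, where $P_l$ averages $D\Phi_1$ over the segment from $\psi(r)$ to $\Phi_{l-1}y$. Fix a ball about $p$, obtain $\kappa$ from bounds on the entries of $D\Phi_1$ there, and shrink the ball until $D\Phi_1v\le\kappa^{-1/2}v$ on it. While the segments remain in the ball, (9) gives

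$$|\Phi_qy-\psi(r)|\le C\kappa^{q/2}|y-p|.$$

By induction they remain there for ever if $y$ is close enough to $p$. Hence $\psi(r)\in L_0$ and the attraction is uniform.

As $L$ is attractor-free, $L=L_0$. If $L$ is not a single point, then $p$ is not isolated in $L$, and so $\lambda(p)=0$. The infinitely many points of $L$ near $p$ are equilibria, so by the last display they lie in $\psi(I)$. One of them corresponds to an interior point of $I$. ∎

#### Step 3: Changing the Distribution of Types

Let $V=\prod_i(\underline v_i,\bar v_i)$, where

$$\underline v_i=\inf\{x_i:x\in\mathbb R^m,\ H_i(x)>0\},\qquad\bar v_i=\sup\{x_i:x\in\mathbb R^m,\ H_i(x)<0\}.$$

Every compact invariant set lies in $V$. To see this, let $x$ maximise $x_i$ on the set. Invariance gives $H_i(x)=0$, and irreducibility gives $j\ne i$ with $\partial H_i/\partial k_j<0$ at $x$. Raising $x_j$ slightly makes $H_i$ negative, and it stays negative if $x_i$ is then raised slightly. So $x_i<\bar v_i$. The lower bound is symmetric.

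**Lemma 2** *Let $B\subset V$ be compact. There are $c,C>0$ such that the following hold for late $n$ and all $x\in B$.*

*(a) For each $\sigma\in\{-1,1\}^m$ there is an event $Z$, determined by $x$ and the types at stage $n$, with $P(Z)\le Ch_n$ and*
$$ch_n\le\sigma_i\operatorname{Cov}(\mathbb I_Z,\zeta_{n,i}(x))\le Ch_n\quad\text{for all }i.$$

*(b) In case (i), $P\big(\zeta_n(x)\ge0,\ |\zeta_n(x)|\ge c\big)\ge ch_n$.*

*Proof.* By the definition of $\bar v_i$, there are an action profile and a type profile $t^*$, with $t_i^*>\max_Bx_i$, at which $\Delta\pi_i<0$. By monotonicity, $\Delta\pi_i\le-c$ whenever $t\le t^*$ and all opponents play 0. The symmetric statement follows from the definition of $\underline v_i$.

Choose a bounded set $W$ of positive measure on which $K\ge c$, and a large number $\bar r$. Let

$$Z_i^\pm=\{(t_i-x_i)/h_n\in W\ \text{ and }\ \mp t_j\in[\bar r,\bar r+1]\text{ for all }j\ne i\}.$$

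On $Z_i^+$ all opponents play 0 and $\Delta\pi_i\le-c$. On $Z_i^-$ they all play 1 and $\Delta\pi_i\ge c$. These events confine $t$ to a fixed compact set, on which $f$ is bounded above and away from zero. Hence

$$P(Z_i^\pm)\le Ch_n,\qquad\pm E(\zeta_{n,i};Z_i^\pm)\ge ch_n.$$

For $j\ne i$ let $K_j$ be the kernel weight of player $j$. Integrating over $t_i$ and $t_j$ gives $E(|K_j|;Z_i^\pm)\le Ch_n^2$. By the Cauchy–Schwarz inequality and (6), $E(|\zeta_{n,j}|;Z_i^\pm)\le Ch_n^{3/2}$.

Let $Z$ be the disjoint union of the $Z_i^{\sigma_i}$. Since $E|\zeta_n|\le Ch_n$ and $P(Z)E|\zeta_n|\le Ch_n^2$, part (a) follows.

In case (i), $\zeta_{n,j}=0$ on $Z_1^+$ for $j\ne1$. For a small enough constant $c'>0$,

$$\tfrac12ch_n\le E(\zeta_{n,1};Z_1^+,\zeta_{n,1}\ge c')\le\big(Ch_n\,P(Z_1^+,\zeta_{n,1}\ge c')\big)^{1/2}.$$

This gives (b). ∎

To *tilt* stage $n$ by $(\theta,\sigma)$, where $\theta\ge0$, is to multiply the conditional law of its draw by $1+\theta(\mathbb I_Z-P(Z))$, with $Z$ taken at the current cutoffs. If $\theta$ is bounded and $n$ is late, this factor is a probability density with second moment at most $1+C\theta^2h_n$. Tilting adds to the mean step a vector $b_n$ with

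$$c\,\theta\alpha_n\le\sigma_ib_{n,i}\le C\theta\alpha_n. \tag{10}$$

The tilted step has second moment at most $C(1+\theta)h_ns_n^2$.

#### Step 4: Escape from Traps

Call an open set $U$ with compact closure in $V$ a *trap* if there are an integer $T\ge1$ and $\delta>0$ such that:

- $D\Phi_T(z)\mathbf 1\ge4\cdot\mathbf 1$ for all $z$ within $\delta$ of $U$;
- no $x,y\in U$ satisfy $y\ge x+\delta\mathbf 1$.

**Lemma 3** *If $U$ is a trap, then $P(k(n)\in U\text{ for all large }n)=0$.*

*Proof.* Let $u_n(x)$ be the probability that the process started from $x$ at stage $n$ is in $U$ at every stage from $n$ onwards. Let $S_n=\{x:u_n(x)>3/4\}\subset U$. By the Markov property and Lévy's zero–one law, $u_n(k(n))\to1$ almost surely on the event in question. It therefore suffices to show that almost surely $k(n)\notin S_n$ infinitely often. A reduction of this kind, followed by a noise-driven escape, is the pattern of Pemantle (1990) and Benaïm and Faure (2012).

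*Blocks.* A *block* is an interval of stages $[n,n')$ with $|\tau_{n'}-\tau_n-T|\le\sup_{l\ge n-1}\alpha_l$. Late blocks have $\tau_{n'}-\tau_n\le2T$. Given $n$, let $n_q$ be the first stage with $\tau_{n_q}\ge\tau_n+qT$. The intervals $[n_q,n_{q+1})$, $q\ge0$, are blocks.

Let $\Lambda$ be a set of stages with $\sum_\Lambda h_l\le1$. For a block $[n,n')$, let $G$ be the composition, in order of time, of the maps $x\mapsto x+\alpha_lF_l(x)$ for $l\in[n,n')\setminus\Lambda$. By Cauchy–Schwarz, the omitted $\alpha_l$ sum to at most $(\sum_{l\ge n}\alpha_l^2/h_l)^{1/2}$, which tends to zero.

So $G$ and $DG$ are Euler approximations to (3) and its variational equation over a time tending to $T$. By (5) and Gronwall's inequality, $DG\to D\Phi_T$ as $n\to\infty$, uniformly on compact sets and uniformly in $n'$ and $\Lambda$. Fix a compact box $B$ with $U\subset B\subset V$. There is $\nu>0$ such that, for late blocks,

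$$\text{all entries of }DG\text{ are at least }3\nu\text{ on }B,\qquad DG\,\mathbf 1\ge3\cdot\mathbf 1\text{ within }\delta\text{ of }U. \tag{11}$$

Consider a path $x_l$ which lies in $U$ for $n\le l<n'$, stands still at stages in $\Lambda$, and otherwise satisfies $x_{l+1}=x_l+\alpha_lF_l(x_l)+b_l+\xi_l$. Set $b_l=\xi_l=0$ on $\Lambda$. Subtracting the recursion which defines $G(x_n)$ gives

$$x_{n'}-G(x_n)=\sum_l\Pi_l(b_l+\xi_l).$$

Here $\Pi_l$ is the product of the matrices $\mathrm{Id}+\alpha_jA_j$ over $l<j<n'$, $j\notin\Lambda$, and $A_j$ averages $DF_j$ over a segment in a fixed compact set.

The $\Pi_l$ are bounded and successive ones differ by at most $C\alpha_{l+1}$. Summation by parts thus bounds $|\sum\Pi_l\xi_l|$ by $C_1M$, where $M$ is the largest norm of a partial sum of the $\xi_l$ in the block. Replacing each $DF_j$ by $DF$ changes $\Pi_l$ by $o(1)$, uniformly, and yields a non-negative matrix with diagonal bounded away from zero.

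Suppose that $c\beta_l\mathbf 1\le\pm b_l\le C\beta_l\mathbf 1$, with one sign throughout, $\beta_l\ge0$ and the constants of (10). It follows that, for some $c_1>0$ and all late blocks,

$$\pm\big(x_{n'}-G(x_n)\big)\ge\Big(c_1\sum_l\beta_l-C_1M\Big)\mathbf 1. \tag{12}$$

In particular, $|x_{n'}-G(x_n)|\le C_1M$ if all $b_l=0$.

*The scale of future noise.* Put $\omega_{n,l}=4^{-(\tau_l-\tau_n)/T}$ and

$$\Psi_n(r)=\sum_{l\ge n}h_l\min\{1,\ \omega_{n,l}s_l^2/r^2\}\ \text{ in case (i)},\qquad\Psi_n(r)=\sum_{l\ge n}h_l\,\omega_{n,l}s_l^2/r^2\ \text{ in case (ii)}.$$

Assumption 7 and Cauchy–Schwarz give $\sum h_l=\infty$. So $\Psi_n$ is continuous and falls from $\infty$ to $0$. For $\epsilon\in(0,1)$, to be fixed in Claim 1, let $r_n>0$ be the least $r$ with $\Psi_n(r)\le\epsilon$.

Let $\Lambda_n=\{l\ge n:\omega_{n,l}s_l^2>r_n^2\}$ in case (i) and $\Lambda_n=\emptyset$ in case (ii). Then

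$$\sum_{l\in\Lambda_n}h_l+r_n^{-2}\sum_{l\ge n,\ l\notin\Lambda_n}\omega_{n,l}h_ls_l^2=\epsilon. \tag{13}$$

We have $\epsilon r_n^2\le\sum_{l\ge n}\alpha_l^2/h_l$, and $\Psi_l(r_n\omega_{n,l}^{-1/2})\le\Psi_n(r_n)$ for $l\ge n$. Hence

$$r_n\to0,\qquad r_l\le4r_n\ \text{ for }n\le l\le n'\text{ if }[n,n')\text{ is a late block}. \tag{14}$$

**Claim 1.** *If $\epsilon$ is small enough, then for late $n$ there are no $x,y\in S_n$ with $x\le y$ and $|y-x|\ge r_n$.*

Suppose there are. Start two copies of the process at stage $n$, from $x$ and from $y$. Let $X$ and $Y$ use the same draws as these copies but stand still on $\Lambda_n$. They coincide with the copies provided all stages in $\Lambda_n$ are idle. By (13) this fails with probability at most $C\epsilon$.

Let $M_q$ be the larger of the values of $M$ for $X$ and $Y$ in the block $[n_q,n_{q+1})$. There $\omega_{n,l}>4^{-q-1}$, so Doob's inequality and (13) give $\sum_q4^{-q}EM_q^2\le C\epsilon r_n^2$. Outside an event of probability $C\epsilon$, therefore,

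$$2C_1M_q\le2^q\nu r_n\quad\text{for all }q\ge0.$$

Suppose this holds and $X,Y$ never leave $U$. We show by induction that

$$Y(n_q)-X(n_q)\ge2^q\nu r_n\mathbf 1\quad\text{for all }q\ge1.$$

For $q=1$, (11) gives $G(y)-G(x)\ge3\nu r_n\mathbf 1$, and by (12) the noise removes at most $\nu r_n$ from each component. If the inequality holds for $q$, the definition of a trap forces $2^q\nu r_n<\delta$. By (11), the map $G$ of the next block satisfies

$$G(Y(n_q))\ge G\big(X(n_q)+2^q\nu r_n\mathbf 1\big)\ge G(X(n_q))+3\cdot2^q\nu r_n\mathbf 1.$$

The noise removes at most $2^q\nu r_n$, which completes the induction.

Such growth is impossible in the bounded set $U$. So both original copies stay in $U$ with probability at most $C\epsilon$, where $C$ does not depend on $\epsilon$. Fix $\epsilon$ with $C\epsilon\le1/2$. Since $x,y\in S_n$ makes this probability exceed $1/2$, the claim follows.

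**Claim 2.** *For each $R\geq1$ there is $p_R>0$ with the following property. Let $[n,n')$ be a late block containing a set $J$ such that*

$$s_l\le Rr_n\ \text{ for }l\in J,\qquad\sum_Jh_ls_l^2\ge\epsilon r_n^2/4.$$

*Then $P(k(l)\notin S_l\text{ for some }l\in[n,n']\mid\mathcal F_n)\ge p_R$.*

We may assume $k(n)=x\in U$. Put $\Lambda=\Lambda_n\setminus J$. Since $\omega_{n,l}\ge1/16$ in the block, (13) gives

$$\sum_{l\in[n,n')\setminus\Lambda}h_ls_l^2\le(16+R^2)r_n^2.$$

Let $\Theta\ge1$. Define laws $Q^\pm$ for the draws in the block by making two changes for as long as play has not left $U$. Each stage in $\Lambda$ is conditioned to be idle. Each stage $l\in J$ is tilted by $(\theta_l,\pm\mathbf 1)$, where $\theta_l=\Theta s_l/r_n\le\Theta R$. Multiplying the bounds on conditional second moments gives

$$E\big[(dQ^\pm/dP)^2\big]\le\exp\Big(C\sum_\Lambda h_l+C\sum_J\theta_l^2h_l\Big)\le\exp(C_R\Theta^2),$$

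where $C_R$ denotes constants which depend on $R$ but not on $\Theta$.

Under $Q^\pm$, if play stays in $U$, (12) applies with $\sum\beta_l=\sum_J\theta_l\alpha_l\ge\Theta\epsilon r_n/4$. The martingale part, stopped on leaving $U$, has second moment at most $C_R\Theta r_n^2$. So $M\le C_R\sqrt\Theta\,r_n$ with $Q^\pm$-probability at least $1/2$.

Fix $\Theta$ so large that $c_1\Theta\epsilon/4-C_1C_R\sqrt\Theta\ge2$. With $Q^\pm$-probability at least $1/2$, play either leaves $U$ or ends in the orthant

$$\{z:\pm(z-G(x))\ge2r_n\mathbf 1\}.$$

The map $G$ is the same for both signs. By (14) and Claim 1, one of the two orthants misses $S_{n'}$. For that sign the event in Claim 2 has $Q^\pm$-probability at least $1/2$. By Cauchy–Schwarz its probability under $P$ is at least $\frac14\exp(-C_R\Theta^2)$, which proves the claim.

**Claim 3.** *In case (i) there is $R_0\geq1$ such that, for late $l$ with $s_l>R_0r_{l+1}$,*
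$$P(k(l+1)\notin S_{l+1}\mid\mathcal F_l)\ge ch_l.$$

If $k(l)\notin S_{l+1}$, an idle stage suffices. If $k(l)\in S_{l+1}$, Lemma 2(b) gives with probability at least $ch_l$ a non-negative step of size at least $cs_l$. For $R_0\geq1/c$ this is at least $r_{l+1}$, and Claim 1 applies.

By the conditional Borel–Cantelli lemma, Lemma 3 follows if Claim 2 applies, with a fixed $R$, to arbitrarily late blocks. It also follows if the probabilities in Claim 3 have an infinite sum. We show that one of these always happens.

*Case (i).* Let $\mathcal J=\{l:s_l>R_0r_{l+1}\}$. If $\sum_{\mathcal J}h_l=\infty$, Claim 3 suffices. Otherwise, since $r_n\to0$, there are arbitrarily late $n$ with

$$r_n=\max_{l\ge n}r_l,\qquad\sum_{l\in\mathcal J,\ l\ge n}h_l\le\epsilon/2.$$

As $\Psi_n(r_n)=\epsilon$, we have $\sum_{l\ge n,\ l\notin\mathcal J}\omega_{n,l}h_ls_l^2\ge\epsilon r_n^2/2$. On $[n_q,n_{q+1})$ we have $\omega_{n,l}\le4^{-q}$, and $\sum4^{-q}<2$. So for some $q$ the set $J=[n_q,n_{q+1})\setminus\mathcal J$ satisfies

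$$\sum_Jh_ls_l^2\ge\epsilon r_n^2/4\ge\epsilon r_{n_q}^2/4.$$

On $J$, $s_l\le R_0r_{l+1}\le4R_0r_{n_q}$ by (14). Claim 2 applies with $R=4R_0$.

*Case (ii).* First, $s_n\le r_n$ infinitely often. Suppose instead that $s_l>r_l$ for all $l\ge n$, and put $W_l=\omega_{n,l}r_l^2=\epsilon^{-1}\sum_{j\ge l}\omega_{n,j}\alpha_js_j$. Then

$$W_l-W_{l+1}\ge\omega_{n,l}\alpha_lr_l,\qquad\text{so}\qquad\sqrt{W_l}-\sqrt{W_{l+1}}\ge\tfrac12\alpha_l\sqrt{\omega_{n,l}}.$$

Summing over $[n,n_1)$ gives $r_n\ge T/4$. This would hold for all late $n$, contradicting (14).

Take a late $n$ with $s_n\le r_n$. As $s_l$ is non-increasing, the sum of $h_ls_l^2=\alpha_ls_l$ over any block $[n_q,n_{q+1})$ is at most twice its sum over $J=[n,n_1)$. By (13), $\epsilon r_n^2\le2\sum_Jh_ls_l^2$. Claim 2 applies with $R=1$. ∎

#### Step 5: Convergence

Suppose the limit set $L$ is of kind (b) in Lemma 1. Choose $\delta$ so that $D\Phi_T\mathbf 1\ge4\cdot\mathbf 1$ within $2\delta$ of $L$. Cover $L$ by finitely many open cubes with rational vertices, lying within $\delta/3$ of $L$ and with closures in $V$. Their union is a trap, and play eventually stays in it. There are only countably many such unions, so by Lemma 3 this has probability zero. This proves Theorem 1(a).

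For (b), let $I_q=\{n:q\le\tau_n<q+1\}$. For large $q$ the $\alpha_n$ in $I_q$ sum to between $1/2$ and $2$. As $s_n$ is non-increasing,

$$\Big(\sum_{I_q}\alpha_ns_n\Big)^{1/2}\le C\sum_{I_{q-1}}\alpha_n\sqrt{s_n}.$$

The right-hand side is summable in $q$ by hypothesis. Let $d_q$ be the largest value of the left-hand side of (7) for $n\in I_q$ and $n\le n'\le1+\max I_q$. Doob's inequality, (7) and boundedness of the path give $\sum d_q<\infty$ almost surely.

Suppose $L$ is not a single point, and take $\psi$ and $r^*$ from Lemma 1(a). Near $r^*$, $\psi'\ge\mu\mathbf 1$ for some $\mu>0$. Given a small $\eta>0$, there are $q$ and $n\in I_q$ with $\sum_{q'\ge q}d_{q'}\le\mu\eta$ and

$$\psi(r^*-\eta)\le k(n)\le\psi(r^*+\eta).$$

The flow preserves these inequalities because the bounds are equilibria. So they hold, with $\eta$ increased by $d_q/\mu$, up to and including the first stage of $I_{q+1}$. By induction they hold for ever with $2\eta$ in place of $\eta$. As $\eta$ is arbitrary, $L=\{\psi(r^*)\}$, a contradiction. ∎

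### Proof of Theorem 2

The argument follows the familiar pattern of reaching an attractor and then staying near it (see Benaïm (1999), Section 7). Let $p$ be asymptotically stable. The set of equilibria is compact by Assumption 3, and invariant, so it lies in the interior of a compact box $B_0\subset V$. By Theorem 1, $P(k(n)\in B_0)>0$ for late $n$. Choose $\eta>0$ so that the closed $\eta$-neighbourhood $B$ of $B_0$ lies in $V$ and the closed $\eta$-ball about $p$ lies in the basin of $p$.

Start from $x\in B_0$ at a late stage $n$, and fix $n'$ with $\tau_{n'}-\tau_n\ge\operatorname{diam}B_0$. While play remains in $B$, tilt each stage $l\in[n,n')$ by $(\Theta,\sigma)$, where $\sigma_i=1$ if $k_i(l)<p_i$ and $\sigma_i=-1$ otherwise. By (10), for a large fixed $\Theta$ the mean step of each cutoff is in direction $\sigma_i$ and has size between $\alpha_l$ and $C\alpha_l\le\eta/2$. Since $\sum\alpha_l^2/h_l<\infty$, with tilted probability at least $1/2$ every sum of consecutive martingale terms has norm at most $\eta/2$.

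Work on this event. If $\sigma_i$ has not changed by stage $l$, then

$$|k_i(l)-p_i|\le|x_i-p_i|-(\tau_l-\tau_n)+\eta/2.$$

If it has changed, summing from the last change gives $|k_i(l)-p_i|\le\eta$. In either case $k_i(l)$ is within $\eta$ of the segment joining $x_i$ and $p_i$. So play stays in $B$, and $|k(n')-p|\le\eta$. The tilted law has a density with respect to the original one. Hence $P(|k(n')-p|\le\eta)>0$ for arbitrarily late $n'$.

Choose $T$ so that $\Phi_\tau$ maps the $\eta$-ball about $p$ into the $\eta/2$-ball for all $\tau\ge T$. If $n'$ is late, then with conditional probability at least $1/2$ all later sums of martingale terms are so small that the bound (7) is at most $\eta/2$ on every span of length at most $T+1$ which starts in the $\eta$-ball. Play then visits that ball infinitely often. By Theorem 1(a) its limit set is a connected set of equilibria meeting the ball, and so equals $\{p\}$. ∎

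### Proof of Theorem 3

#### Step 1: Two Matrices

We construct an $m\times m$ matrix $A$ with negative diagonal and positive off-diagonal entries, and a matrix $\tilde A$ which differs from it only in the top left $2\times2$ corner. For both values of $m$ the corner of $A$ is $\begin{pmatrix}-1&2\\2&-1\end{pmatrix}$.

For $m=2$, let $\tilde A=-\mathrm{Id}$. Note that $A$ has the eigenvalue $1$.

For $m=7$ we place a rotation in an unordered plane, in the spirit of Smale (1976). For $i,j\ge3$ let

$$A_{ij}=\tfrac15\big(1+\tfrac15\sin\vartheta-2\cos2\vartheta\big),\qquad\vartheta=2\pi(i-j)/5.$$

These entries have the required signs, since $\cos2\vartheta<0.31$ for $i\ne j$. This circulant block has eigenvalue $1$ on constant vectors, eigenvalues $\pm\sqrt{-1}/10$ on the plane of first harmonics, and eigenvalue $-1$ on the plane of second harmonics.

For $i\ge3$ and $j\le2$ let $A_{ij}=1/2$ and $A_{ji}=8/5$. Let the corner of $\tilde A$ be $\begin{pmatrix}-15&10\\-18&11\end{pmatrix}$. On vectors $(k_1,k_2,z,\dots,z)$, $\tilde A$ acts as

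$$\begin{pmatrix}-15&10&8\\-18&11&8\\ \tfrac12&\tfrac12&1\end{pmatrix}.$$

This matrix has trace $-3$, sum of principal $2\times2$ minors $3$ and determinant $-1$. All its eigenvalues therefore equal $-1$.

In both cases $\mathbb R^m=\mathcal X\oplus\mathcal Y$, where the subspaces are invariant under $\tilde A$ and all eigenvalues on $\mathcal X$ equal $-1$. For $m=2$, $\mathcal Y=\{0\}$. For $m=7$, $\mathcal Y$ is a plane in $\{k_1=k_2=0\}$ on which $\tilde A=A$ has eigenvalues $\pm\sqrt{-1}/10$.

#### Step 2: The Game

Let types be independent, with a common density which is even, smooth and positive, has Normal tails, and equals a constant $\rho$ on $[-1,1]$. Let $t_0$ be independent of types and uniform on $[0,1]$. Put

$$\Delta\pi_i=-\rho^{-1}A_{ii}t_i+\rho^{-2}\sum_{j\ne i}A_{ij}\big(a_j-\tfrac12\big).$$

Since $E(a_j-\tfrac12)=-\rho k_j$ for $|k_j|\le1$, we have $F(k)=Ak$ on $[-1,1]^m$.

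Let $\chi(z)=1-z^{-1}\mathbb I(t_0\le z)$ for $0<z<1$, and $\chi(z)=0$ otherwise. It has mean zero, and variance at most $1/z$ for $z>0$. Put $\Gamma=\tilde A-A$. Action 0 pays zero. For $i\ge3$ let $\Delta y_i=\Delta\pi_i$, and for $\{i,j\}=\{1,2\}$ let

$$\Delta y_i=\Delta\pi_i-\frac{\Gamma_{ii}}{\rho}\,t_i\,\chi\big(|t_i|^{5/2}\big)+\frac{\Gamma_{ij}}{\rho^2}\big(a_j-\mathbb I(t_j>0)\big)\,\chi\big(\max\{|t_1|,|t_2|\}^{3/2}\big).$$

The added terms have mean zero given $t$. They have finite second moments, because $|t_i|^{-1/2}$ is locally integrable on the line and $\max\{|t_1|,|t_2|\}^{-3/2}$ is locally integrable on the plane.

Types are independent, and $\Delta\pi_i$ is affine and strictly increasing in $t_i$ and in each $a_j$. The functions $H_i$ are smooth and bounded, with bounded derivatives and $\partial H_i/\partial k_j<0$ for $j\ne i$. The kernel is symmetric, and $\sum\alpha_nh_n$ and $\sum\alpha_n^2/h_n^2$ are finite. All the assumptions listed in the theorem therefore hold.

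#### Step 3: Play without the Rare Outcomes

Renumber the stages from $n_0=N+1$, so that $\alpha_n=1/n$ and $h_n=n^{-1/3}<1/2$. Let $\tilde k(n)$ follow (2) with the same draws but with $\chi$ replaced by 1. Until it leaves $[-\frac12,\frac12]^m$, symmetry of $K$ gives

$$\tilde k(n+1)=(\mathrm{Id}+\tilde A/n)\tilde k(n)+\xi_n,$$

where the $\xi_n$ are martingale differences with $E(|\xi_n|^2\mid\mathcal F_n)\le Cn^{-5/3}$. After it leaves, continue this recursion with $\xi_n=0$.

Write $\tilde k(n)=x_n+y_n$, with $x_n\in\mathcal X$ and $y_n\in\mathcal Y$. Start within $1/N$ of a fixed $y^*\in\mathcal Y$, which is small and non-zero when $m=7$.

Choose an inner product on $\mathcal X$ with $\langle x,\tilde Ax\rangle\le-\frac12\|x\|^2$. Then $\|(\mathrm{Id}+\tilde A/n)x\|^2\le(1-1/n+C/n^2)\|x\|^2$. So for large $N$,

$$n^{3/5}\|x_n\|^2+C\sum_{l\ge n}l^{-16/15}$$

is a non-negative supermartingale. By the maximal inequality, $\|x_n\|\le n^{-3/10}$ for all $n$ with probability $1-O(N^{-1/15})$.

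For $m=7$, identify $\mathcal Y$ with the complex plane so that $\tilde A$ is multiplication by $\sqrt{-1}/10$. Then

$$y_n=z_n\Big(y_{n_0}+\sum_{l=n_0}^{n-1}\xi_l^{\mathcal Y}/z_{l+1}\Big),\qquad z_n=\prod_{l=n_0}^{n-1}\Big(1+\frac{\sqrt{-1}}{10\,l}\Big),$$

where $\xi_l^{\mathcal Y}$ is the component of $\xi_l$ in $\mathcal Y$. The modulus of $z_n$ rises from 1 to a limit below 2, and its argument tends to infinity in vanishing steps. The sum is a convergent martingale with second moment $O(N^{-2/3})$.

With probability tending to one as $N\to\infty$, therefore, $\tilde k(n)$ stays in $[-\frac12,\frac12]^m$ and behaves as the theorem asserts. For $m=2$ it converges to the origin, which is linearly unstable. For $m=7$ its limit set is a circle of positive radius in $\mathcal Y$, on which $F(k)=Ak\ne0$.

#### Step 4: The Rare Outcomes

Suppose $k(n)=\tilde k(n)\in[-\frac12,\frac12]^m$ and $\|x_n\|\le n^{-3/10}$. Then $|k_1|$, $|k_2|$ and $h_n$ are all at most $Cn^{-3/10}$. Apart from null events, the two processes can separate at stage $n$ only if, for some $\{i,j\}=\{1,2\}$, we have $|t_i-k_i|\le h_n$ and one of the following:

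- $t_0\le|t_i|^{5/2}$;
- $t_j$ lies between $0$ and $k_j$, and $t_0\le\max\{|t_1|,|t_2|\}^{3/2}$.

This has conditional probability at most $Ch_n(n^{-3/10})^{5/2}=Cn^{-13/12}$. The sum over $n\ge n_0$ is $O(N^{-1/12})$. So with probability tending to one, $k(n)=\tilde k(n)$ for all $n$, and Step 3 gives the result. ∎
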